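# Routing facets of the double traveling salesman polytope with stacks of arbitrary capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double TSP with multiple stacks asks for a pickup circuit and a delivery circuit that can be served by a vehicle with last-in-first-out stacks. Barbato, Grappe, Lacroix and Wolfler Calvo proved that, for at least five items and at least two stacks of infinite capacity, the polytope of this problem inherits every facet of the ATSP polytope with precedence variables. We remove the assumption on the capacity. The conclusion holds for all $n\ge2$ unit-size items and every vehicle with at least two stacks, whose positive capacities may be finite and unequal, provided the items fit. It also holds in the space of arc variables. The statement cannot be extended from facets to faces of codimension two, already for two stacks of capacity $n/2\ge7$. For two stacks of infinite capacity and $n\ge5$, it extends to all nonempty faces of codimension less than $6n-9$.

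*MSC:* 90B06, 90C10, 90C27, 90C57

*Keywords:* Traveling salesman problem, multiple stacks, finite capacity, facets

---

In the *double TSP with multiple stacks*, a vehicle collects $n$ items along a Hamiltonian circuit of one city and then distributes them along a Hamiltonian circuit of another. The items travel in $s$ stacks of limited capacity, and each stack is emptied in the reverse of the order in which it was filled. The total length of the two circuits is to be minimized. The problem is due to Petersen and Madsen [1], and branch-and-cut algorithms for it are given in [2–4].

A basic question for such algorithms is whether the facets known for one circuit remain facets when the stacks couple the two circuits. Borne, Grappe and Lacroix [5] answered it positively for the ATSP polytope and stacks of infinite capacity. Barbato, Grappe, Lacroix and Wolfler Calvo [4, Theorem 3.2] did the same for the PATSP polytope, which has both arc and precedence variables. Their theorem assumes $n\ge5$, $s\ge2$ and, again, infinite capacity. The same authors related the coupling constraints to a set covering polytope in [6]. Polytopes with arc and precedence variables also arise in the target visitation problem; see [7].

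We know of no such inheritance theorem for finite capacity, although the problem is defined with finite capacity and the instances solved in [4] fill the vehicle completely. Bounding the capacity removes vertices from the polytope, so the earlier theorems give neither its dimension nor its facets.

In this paper, we show that every facet of the PATSP polytope and of the ATSP polytope is inherited whenever $n\ge2$, there are at least two stacks, and the total capacity is at least $n$ (Theorem 3.1). The stacks need not be identical. Neither condition on the vehicle can be dropped: with one stack each circuit determines the other, and with a smaller total capacity there is no solution.

Two ideas come from [4]: pairing a circuit with its reverse, and studying the circuits consistent with a fixed one. In place of the inductive constructions used there, we apply the standard indirect method of comparing the coefficients of an equation. When there are two stacks and one of them holds a single item, a fixed circuit has too few consistent partners for this approach, and we give a different argument.

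Section 1 fixes the notation. Section 2 studies the dimension of an arbitrary inherited face, and Section 3 proves the main theorem. Section 4 examines how far it extends beyond facets. Two technical proofs are given in the Appendix.

## 1. Definitions

Let $n\ge2$, let $I=\{1,\dots,n\}$ be the set of items, and let $V=I\cup\{0\}$, where $0$ is the depot. A *circuit* always means a Hamiltonian circuit $C=0,v_1,\dots,v_n,0$ of the complete digraph on $V$. Its reverse is $\overleftarrow C$. Its *characteristic point* is the 0/1 vector $(x,y)$ in which $x_{ij}=1$ when $(i,j)$ is an arc of $C$, and $y_{ij}=1$ when item $i$ precedes item $j$. The convex hull of these points is $PATSP_n$, and its projection on $x$ is $ATSP_n$. We identify a face of either polytope with its set of circuits.

A *vehicle* is a vector $q=(q_1,\dots,q_s)$ of integers such that
$$s\ge2,\qquad q_1\ge\dots\ge q_s\ge1,\qquad q_1+\dots+q_s\ge n.$$
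Infinite capacity is equivalent to capacity $n$. The vehicle is *narrow* if $s=2$ and $q_2=1$. A *loading plan* assigns the items to the stacks, with at most $q_j$ items in stack $j$.

We write $C'\in N(C)$ if, for some loading plan, any two items of the same stack appear in the same order in $C$ and $C'$. This relation is reflexive and symmetric. A pickup circuit $C_1$ and a delivery circuit $C_2$ are *consistent* if $\overleftarrow{C_2}\in N(C_1)$, or equivalently $\overleftarrow{C_1}\in N(C_2)$. The polytope $DTSPMS_{n,q}$ is the convex hull of the characteristic points $(x^P,y^P,x^D,y^D)$ of the consistent pairs. Its projection on $(x^P,x^D)$ is $DTSPMS^x_{n,q}$. Throughout, $(Q,\widehat Q)$ stands for either
$$(PATSP_n,\ DTSPMS_{n,q})\qquad\text{or}\qquad(ATSP_n,\ DTSPMS^x_{n,q}).$$

Given $C$ and a partition $(A,B)$ of $I$, a *shuffle* of $(A,B)$ is a circuit that orders each of $A$ and $B$ as $C$ does. If the stacks can be divided into two groups of total capacities at least $|A|$ and $|B|$, then all these shuffles belong to $N(C)$.

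A *form* is a function on the circuits that can be written as
$$g=\kappa+\sum_{i\ne j\in V}c_{ij}x_{ij}+\sum_{i\ne j\in I}w_{ij}y_{ij}.\tag{1}$$
It is an *arc form* if it can be written with $w=0$. The *forms of $Q$* are all forms when $Q=PATSP_n$, and the arc forms when $Q=ATSP_n$. They make up a vector space of dimension $\dim Q+1$.

Every circuit satisfies
$$\sum_{j\neq i}x_{ij}=1,\qquad\sum_{i\neq j}x_{ij}=1,\qquad y_{ij}+y_{ji}=1.\tag{2}$$
We may therefore add a number to a row of $c$, to a column of $c$, or to both $w_{ij}$ and $w_{ji}$, and adjust $\kappa$ so that $g$ is unchanged. We call this a *shift*. Let $d_n=(3n^2-3n-2)/2$, the dimension of the solution set of (2).

**Proposition 1.1** ([4, Proposition 3.1])**.** *For $n\ge5$, we have $\dim PATSP_n=d_n$.*

Hence, if $n\ge5$ and (1) is constant, then $w$ is symmetric and $c_{ij}=\rho_i+\theta_j$ for some vectors $\rho,\theta$. We also use two elementary facts.

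**Remark 1.2.** If $F$ is a facet of $Q$, the forms of $Q$ vanishing on $F$ are the multiples of a single nonnegative form, whose zero set is exactly $F$.

**Remark 1.3.** If $n\ge3$ and $\sum_{j\in I}(\gamma_jx_{0j}+\gamma'_jx_{j0})$ is constant, then $\gamma$ and $\gamma'$ are constant vectors. Indeed, $\gamma_i+\gamma'_j$ is the same for all $i\ne j$.

Finally, we record the effect of swapping adjacent items. Suppose that two circuits differ only in that one contains $p,i,k,r$ and the other $p,k,i,r$, where $p$ or $r$ may be the depot. The value of (1) on the first minus its value on the second is
$$\Delta_{ik}(p,r)=\alpha_{ik}(p)+\beta_{ik}(r),\tag{3}$$
where
$$\alpha_{ik}(p)=c_{pi}-c_{pk}+c_{ik}-c_{ki}+w_{ik}-w_{ki},\qquad\beta_{ik}(r)=c_{kr}-c_{ir}.$$
Suppose now that $g$ takes the same value on four circuits that differ only by the orders inside two consecutive blocks of items $\{i,i'\}$ and $\{j,j'\}$. Then $\beta_{ii'}(j)=\beta_{ii'}(j')$, that is,
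$$c_{ij}+c_{i'j'}=c_{ij'}+c_{i'j}.\tag{4}$$

## 2. The dimension of an inherited face

Let $F$ be a nonempty face of $Q$. For $T=P,D$, the *inherited face* $F^T$ consists of the points of $\widehat Q$ whose $T$-part lies in $F$. Let $K(C)$ be the space of forms that are constant on $N(C)$. Let $K_Q(F)$ be the space of forms of $Q$ that belong to $K(C)$ for every $C\in F$, and set
$$\delta_Q(F)=\dim K_Q(F)-1.$$
Thus $\delta_Q(F)\ge0$, with equality exactly when $K_Q(F)$ contains only constants.

**Lemma 2.1.** *For every vehicle, every nonempty face $F$ of $Q$ and $T=P,D$,*
$$\dim F^T=\dim F+\dim Q-\delta_Q(F).$$

**Proof.** By symmetry, take $T=P$. Let $z(C)$ be the vertex of $Q$ associated with $C$. Reversing a circuit permutes its coordinates. Hence $F^P$ is affinely isomorphic to the convex hull of the points
$$\bigl(z(C),\,z(C')-z(C)\bigr),\qquad C\in F,\ C'\in N(C).$$
These include $(z(C),0)$ for all $C\in F$. Therefore $\dim F^P=\dim F+\dim W$, where $W$ is spanned by the differences $z(C')-z(C)$ above. A form of $Q$ belongs to $K_Q(F)$ if and only if its linear part vanishes on $W$. This gives $\dim K_Q(F)=\dim Q+1-\dim W$. □

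For $n\ge5$ and a vehicle that is not narrow, the capacities affect $K(C)$ only through the number
$$t=\max\{0,\ n-1-(q_1+\dots+q_{s-1})\}.$$
If $t>0$, then $t+1\le q_s\le q_1+\dots+q_{s-1}=n-t-1$. So in all cases
$$2t+2\le n.\tag{5}$$

**Proposition 2.2.** *Let $n\ge5$, suppose that the vehicle is not narrow, and let $C=0,v_1,\dots,v_n,0$. If $s\ge3$, a basis of $K(C)$ is*
$$1,\qquad x_{v_i0}\quad(1\le i\le t),\qquad x_{0v_j}\quad(n-t<j\le n).\tag{6}$$
*If $s=2$, a basis consists of (6) and*
$$e_1=y_{v_2v_1}-x_{0v_2},\qquad e_2=y_{v_nv_{n-1}}-x_{v_{n-1}0},\qquad e_3=y_{v_nv_1}-x_{v_nv_1}.\tag{7}$$

The proof is in the Appendix. The forms (7) and the case of infinite capacity are due to [4, Lemma A.1]. For two stacks of capacity $n/2\ge3$, the proposition shows that the circuits consistent with a fixed one span dimension $d_n-n-1$, against $d_n-3$ for infinite capacity.

We now intersect these spaces. Let $\nu(F)$ be the number of items that are among the first $t$ items of every circuit of $F$, plus the number of items that are among the last $t$ items of every circuit of $F$. The *terminal pairs* of $C$ are $\{v_1,v_2\}$, $\{v_{n-1},v_n\}$ and $\{v_1,v_n\}$. Let $\pi(F)\le3$ be the number of pairs that are terminal in every circuit of $F$.

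**Theorem 2.3.** *Let $n\ge5$, suppose that the vehicle is not narrow, and let $F$ be a nonempty face of $Q$.*

*(a) If $Q=ATSP_n$ or $s\ge3$, then $\delta_Q(F)=\nu(F)$.*

*(b) If $Q=PATSP_n$ and $s=2$, then $\nu(F)\le\delta_Q(F)\le\nu(F)+\pi(F)$.*

*(c) If $Q=PATSP_n$, $s=2$ and $t=0$, then $\delta_Q(F)$ is the number of ordered pairs among $(v_1,v_2)$, $(v_{n-1},v_n)$, $(v_1,v_n)$ that are the same in all circuits of $F$.*

**Proof.** By Proposition 1.1, the linear map $g\mapsto(w_{ij}-w_{ji})_{i<j}$ is well defined on forms, and its kernel is the space of arc forms. The arc forms in $K(C)$ are thus the combinations of (6).

Take an arc form in $K(C)\cap K(C')$ and write it in the two bases (6). By Remark 1.3, the two vectors of coefficients of the variables $x_{0j}$ differ by a constant vector. Each has at most $t$ nonzero entries, so they are equal by (5). The same holds for the variables $x_{j0}$. Consequently, the arc forms in $K_Q(F)$ have as a basis the forms (6) common to all circuits of $F$, and there are $\nu(F)+1$ of them. This proves (a).

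By (7), the image of $K_Q(F)$ under the map above is supported on the pairs that are terminal in all circuits of $F$. This proves (b).

For (c), fix $C\in F$. If the ordered pair defining $e_i$ is the same throughout $F$, then $e_i\in K_Q(F)$. Conversely, let $g\in K_Q(F)$ and $C'=0,v'_1,\dots,v'_n,0\in F$. Write
$$g=\kappa+\sum_{i=1}^3\lambda_ie_i=\kappa'+\sum_{i=1}^3\lambda'_ie'_i$$
in the bases of $K(C)$ and $K(C')$. We must show that $\lambda_i\ne0$ forces the corresponding ordered pairs to coincide.

Let $c,w$ be the coefficients of the difference of the two expressions. Then $w$ is symmetric and $c_{ij}=\rho_i+\theta_j$, so (4) holds for any four distinct items. At most two arcs between items have a nonzero coefficient. If $(i,j)$ were one of them, then, since $n\ge5$, we could choose distinct items $i',j'\notin\{i,j\}$ such that $i'$ is not the tail and $j'$ is not the head of the other one. This would contradict (4).

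By Remark 1.3, row $0$ and column $0$ of $c$ are now constant. Each has at most two nonzero entries, so $c=0$. It follows that $\lambda_i=\lambda'_i$ for all $i$. Moreover, $\lambda_1\ne0$ implies $v_2=v'_2$, $\lambda_2\ne0$ implies $v_{n-1}=v'_{n-1}$, and $\lambda_3\ne0$ implies $(v_1,v_n)=(v'_1,v'_n)$. The third terms cancel, so
$$\lambda_1(y_{v_2v_1}-y_{v'_2v'_1})+\lambda_2(y_{v_nv_{n-1}}-y_{v'_nv'_{n-1}})$$
is constant. If $\lambda_1\ne0$, the item $v_2=v'_2$ does not occur in the second bracket, and the symmetry of $w$ gives $v_1=v'_1$. Likewise, $\lambda_2\ne0$ gives $v_n=v'_n$. □

## 3. Inherited facets

We can now state the main result.

**Theorem 3.1.** *Let $n\ge2$ and $s\ge2$, and let $q_1\ge\dots\ge q_s\ge1$ be integer or infinite capacities with $q_1+\dots+q_s\ge n$. Then*
$$\dim DTSPMS_{n,q}=2\dim PATSP_n.$$
*For $T=P,D$, an inequality $ax+by\ge a_0$ valid for $PATSP_n$ defines a facet of $PATSP_n$ if and only if $ax^T+by^T\ge a_0$ defines a facet of $DTSPMS_{n,q}$.*

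*The same statements hold, with $b=0$, for $ATSP_n$ and $DTSPMS^x_{n,q}$.*

It suffices to prove that
$$\delta_Q(F)=0\quad\text{for every facet }F\text{ of }Q.\tag{8}$$
Indeed, $K_Q(Q)\subseteq K_Q(F)$ then gives $\delta_Q(Q)=0$, so $\dim\widehat Q=2\dim Q$ by Lemma 2.1. The same lemma then yields, for every nonempty face $F$,
$$\operatorname{codim}F^T=\operatorname{codim}F+\delta_Q(F),\tag{9}$$
where the codimensions are taken in $\widehat Q$ and $Q$. Both implications of the theorem follow from (8) and (9).

In the rest of this section, $F$ is a facet of $Q$. We prove (8) in three cases.

### 3.1. At least five items and a vehicle that is not narrow

Suppose that an item $v$ is among the last $t$ items of every circuit of $F$. The nonzero form $x_{0v}$ vanishes on $F$. It also vanishes on the circuits whose second item is $v$, and these are outside $F$ by (5). This contradicts Remark 1.2. The first $t$ positions are treated in the same way with $x_{v0}$, so $\nu(F)=0$.

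Suppose that $Q=PATSP_n$ and that $\{u,v\}$ is terminal in every circuit of $F$. Take two other items $j,k$. In each circuit of $F$, item $u$ precedes both or follows both. The form $y_{uj}-y_{uk}$ therefore vanishes on $F$. It takes both signs on other circuits, which again contradicts Remark 1.2. So $\pi(F)=0$, and Theorem 2.3 gives (8).

### 3.2. At least five items and a narrow vehicle

Here $N(C)$ consists of the circuits obtained from $C$ by moving at most one item. It has fewer than $n^2$ elements, so $K(C)$ has dimension of order $n^2$. Instead of describing this space, we derive from any of its forms a family of equations that does not depend on $C$.

Let $g\in K_Q(F)$. For distinct items $i,k$, use (3) to define the arc form
$$h_{ik}=\sum_{p\in V\setminus\{i,k\}}\alpha_{ik}(p)(x_{pi}+x_{pk})+\sum_{r\in V\setminus\{i,k\}}\beta_{ik}(r)(x_{ir}+x_{kr}).$$
If $i$ and $k$ are adjacent in $C$, in either order, with $p$ just before them and $r$ just after them, then
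$$h_{ik}(C)=\Delta_{ik}(p,r).\tag{10}$$
Otherwise, writing $v^-$ and $v^+$ for the predecessor and successor of $v$ in $C$,
$$h_{ik}(C)=\Delta_{ik}(i^-,i^+)+\Delta_{ik}(k^-,k^+).\tag{11}$$

**Claim 3.2.** *Every $h_{ik}$ vanishes on $F$.*

**Proof.** Let $C\in F$, so that $g$ is constant on $N(C)$. In case (10), swapping $i$ and $k$ gives a circuit of $N(C)$, hence $\Delta_{ik}(p,r)=0$. In case (11), moving $k$ just after $i$ or just before $i$ gives two circuits of $N(C)$, hence $\Delta_{ik}(i^-,i^+)=0$. Moving $i$ next to $k$ gives $\Delta_{ik}(k^-,k^+)=0$. □

Call the pair $\{i,k\}$ *active* if $\Delta_{ik}(p,r)\ne0$ for some distinct $p,r\in V\setminus\{i,k\}$. In that case $h_{ik}\ne0$ by (10). By Claim 3.2 and Remark 1.2, the forms $h_{ik}$ of the active pairs are nonzero multiples of one another.

**Claim 3.3.** *If $\{i,k\}$ is active and $j$ is a third item, then $\alpha_{ik}$ and $\beta_{ik}$ are constant on $U=V\setminus\{i,j,k\}$.*

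**Proof.** Let $p,r\in U$ be distinct. Assume first that neither $\{i,j\}$ nor $\{k,j\}$ is active. Moving $j$ across the block $i,k$ or the block $k,i$ then leaves $g$ unchanged, so
$$\Delta_{ik}(p,j)=\Delta_{ik}(j,r).$$

Otherwise, write $\{i,k\}=\{\ell,\ell'\}$ with $\{\ell,j\}$ active. Then $h_{ik}=\lambda h_{\ell j}$ for some $\lambda$. Evaluate this identity on a circuit containing $p,\ell',\ell,j,r$ and on one containing $p,j,\ell,\ell',r$. By (10),
$$\Delta_{ik}(p,j)=\lambda\Delta_{\ell j}(\ell',r),\qquad\Delta_{ik}(j,r)=\lambda\Delta_{\ell j}(p,\ell').$$

In both cases, $\alpha_{ik}$ is constant on $U\setminus\{r\}$ for each $r\in U$, and $\beta_{ik}$ is constant on $U\setminus\{p\}$ for each $p\in U$. The claim follows because $|U|=n-2\ge3$. □

Suppose that some pair $\{i,k\}$ is active, and apply Claim 3.3 with two different items $j$. The two sets $U$ cover $V\setminus\{i,k\}$ and both contain the depot. Thus $\Delta_{ik}$ is a nonzero constant. By (10) and (11), $h_{ik}$ vanishes on no circuit, contrary to Claim 3.2.

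So no pair is active. Then $g$ is invariant under every swap of adjacent items, and is therefore constant. This proves (8).

### 3.3. At most four items

Choose positive integers $n_1\le q_1$ and $n_2\le q_2+\dots+q_s$ with $n_1+n_2=n$. Then $N(C)$ contains the shuffles of every partition with parts of sizes $n_1$ and $n_2$. In particular, it contains every circuit obtained from $C$ by swapping two adjacent items.

Say that $C$ and $C'$ are *close* if $N(C)\cap N(C')\ne\emptyset$. A form $g\in K_Q(F)$ takes equal values on close circuits of $F$.

If $\min\{n_1,n_2\}=1$, two circuits are close whenever one is obtained from the other by moving at most two items. For $n\le3$ this is always the case. For $n=4$ it is the case as soon as some two items have the same order in both circuits, that is, unless $C'=\overleftarrow C$.

If $n_1=n_2=2$, every circuit that orders at most two pairs differently from $C$ lies in $N(C)$. This is because a graph with four vertices and at most two edges splits into two stable sets of size two. Hence circuits that differ on at most four pairs are close. Exactly four circuits differ from $C$ on five or six pairs.

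For $n=4$, we have $\dim Q\ge\dim ATSP_4=11$, since the ATSP polytope on five vertices has dimension $11$ (see [8]). So $F$ contains at least $11$ circuits. Given $C,C'\in F$, at most eight circuits fail to be close to both, and thus some circuit of $F$ is close to both.

In all cases, $g$ has a single value $\kappa$ on $F$. Some swap of adjacent items leads from a circuit of $F$ to a circuit outside $F$, and $g-\kappa$ vanishes there too. Remark 1.2 gives $g=\kappa$. This proves (8) and completes the proof of Theorem 3.1. □

## 4. Faces of larger codimension

For three or more stacks of infinite capacity and $n\ge5$, every nonempty face keeps its codimension, as already follows from [4, Lemma A.1]. For two large stacks, Theorem 2.3 gives the following range.

**Corollary 4.1.** *Let $n\ge5$, $s=2$, $q_1\ge n-1$ and $q_2\ge2$. Every nonempty face $F$ of $PATSP_n$ of codimension less than $6n-9$ satisfies $\operatorname{codim}F^T=\operatorname{codim}F$ for $T=P,D$. For $n\ge7$, this equality fails for some face of codimension $6n-9$.*

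**Proof.** Here $t=0$. By (9) and Theorem 2.3(c), equality fails exactly when $F$ lies in a face obtained by fixing $(v_1,v_2)$, $(v_{n-1},v_n)$ or $(v_1,v_n)$. Deleting the two fixed items shows that such a face is affinely isomorphic to $PATSP_{n-2}$. Its codimension is therefore at least $d_n-d_{n-2}=6n-9$, with equality for $n\ge7$ by Proposition 1.1. □

With tighter capacities, the restriction to facets in Theorem 3.1 is necessary.

**Proposition 4.2.** *If $t\ge6$, then $PATSP_n$ has a face $G$ of codimension two such that $G^P$ and $G^D$ have codimension at least three in $DTSPMS_{n,q}$. This applies in particular to two stacks of capacity $n/2$, for every even $n\ge14$.*

The face $G$ is the one defined by the inequality
$$\sum_{u=6}^ny_{1u}+\sum_{i\in\{1,2,3\}}\ \sum_{j\in\{0,4,5\}}x_{ij}\ \ge\ 1.\tag{12}$$
Item $1$ is among the last six items of each circuit of $G$, so $\nu(G)\ge1$. The codimension of $G$ is computed in the Appendix.

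## 5. Concluding remarks

By Theorem 3.1, a facet found for a single circuit needs no separate facet proof in the capacitated double TSP, even when the vehicle is full. The theorem passes at once to every polytope lying between $\widehat Q$ and $Q\times Q$. It therefore also covers variants in which some rearrangement of the stacks is allowed.

Two questions remain. We have not determined the dimension of all inherited faces for narrow vehicles. Nor have we treated items of unequal sizes, for which the loading plans are no longer described by cardinalities.

## Appendix

**Proof of Proposition 2.2.** Relabel the items so that $C=0,1,\dots,n,0$. Reversing a circuit and replacing each item $i$ by $n+1-i$ preserves $N(C)$. This is the symmetry used below.

We first check that the listed forms belong to $K(C)$. If $j$ is the first item of a circuit of $N(C)$, then $1,\dots,j-1$ are outside the stack of $j$. Hence $j-1\le q_1+\dots+q_{s-1}$, and so $j\le n-t$. Thus $x_{0j}$ vanishes on $N(C)$ for $j>n-t$. By symmetry, so does $x_{i0}$ for $i\le t$.

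If one of $e_1,e_2,e_3$ is nonzero on a circuit, this circuit has a decreasing subsequence $j,2,1$, or $n,n-1,j$, or $n,j,1$, respectively. That requires three stacks, so these forms vanish on $N(C)$ when $s=2$.

The listed forms are linearly independent. In a vanishing combination, Proposition 1.1 eliminates the forms (7), and then Remark 1.3 and (5) eliminate the forms (6). To show that they span $K(C)$, we use the following claim.

**Claim A.1.** *Let $X,Y\subseteq I$ be disjoint, with $|X|\le3$ and $|Y|\le2$. There is a partition $(A,B)$ of $I$ with $X\subseteq A$, $Y\subseteq B$ and $|A|\ge3$, all of whose shuffles lie in $N(C)$.*

**Proof.** Divide the stacks into two groups. The first group is stack $1$ if $q_1\ge2$, and stacks $1$ and $2$ otherwise. Since the vehicle is not narrow and $n\ge5$, both groups have total capacity at least two. We can thus write $n=n_1+n_2$, where each $n_i$ is at least two and at most the capacity of group $i$. The larger of $n_1,n_2$ is at least three. Extend $X$ to a set $A\subseteq I\setminus Y$ of that size, and let $B=I\setminus A$. □

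Let $g\in K(C)$ be written as in (1). By shifts, assume that $w_{ij}=0$ for $i<j$. The arcs $(i,i+1)$ and $(i,i+2)$ between items form a path in the bipartite graph of rows and columns of $c$. Shifting rows and columns, we may therefore also assume that
$$c_{i,i+1}=c_{i,i+2}=0\tag{13}$$
whenever both indices are items.

*Step 1: $c_{ij}=0$ for $1\le i\le n-1$ and $2\le j\le n$.* Take a partition given by Claim A.1. Suppose that $a<a'$ are consecutive elements of one part and $b<b'$ are consecutive elements of the other. There are four shuffles that differ only inside consecutive blocks $\{a,b\}$ and $\{a',b'\}$. So (4) gives
$$c_{aa'}+c_{bb'}=c_{ab'}+c_{ba'}.$$
Together with (13), this yields the following relations, where $a\ge1$.

| $X$ | $Y$ | Range | Relation |
|---|---|---|---|
| $\{a,a+1\}$ | $\{b,b+1\}$ | $a+2\le b\le n-1$ | $c_{a,b+1}+c_{b,a+1}=0$ |
| $\{a,a+1,b+1\}$ | $\{b,b+2\}$ | $a+2\le b\le n-2$ | $c_{a,b+2}+c_{b,a+1}=0$ |
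| $\{a+1,b,b+1\}$ | $\{a,a+2\}$ | $a+3\le b\le n-1$ | $c_{a,b+1}+c_{b,a+2}=0$ |
| $\{1,3\}$ | $\{2,4\}$ | | $c_{14}=0$ |

The first two rows give $c_{aj}=c_{an}$ for $j\ge a+3$. The first and third, with $b=n-1$, give $c_{an}=c_{a+1,n}$ for $a\le n-4$. By the last row, $c_{aj}=0$ whenever $j\ge a+3$. The first row then gives $c_{bj}=0$ for $2\le j<b\le n-1$. With (13), this completes the step.

*Step 2: arcs entering $1$ or leaving $n$.* Let $3\le k\le n$ and $p\in\{k-2,k-1\}$ with $p\ge2$. Apply Claim A.1 with $Y=\{p,k\}$. Let $X$ consist of $1$, together with $k-1$ if $p=k-2$, and with $2$ if $k=n$. Then $p$ and $k$ are consecutive in $B$.

Let $r$ be the second element of $A$, so that $r=2$ if $k=n$. There are two shuffles that start with the elements of $B$ up to $p$, continue with $1,k,r$ and $k,1,r$ respectively, and then agree. By (3) and Step 1,
$$c_{p1}=c_{k1}+w_{k1}\quad(k<n),\qquad c_{p1}+c_{n2}=c_{n1}+w_{n1}\quad(k=n).\tag{14}$$

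Comparing the two choices of $p$ for $k=4,\dots,n$ gives $c_{21}=\dots=c_{n-1,1}$. By symmetry, $c_{n2}=\dots=c_{n,n-1}$. Shift column $1$ and row $n$ to make all these coefficients zero. This preserves Step 1, so (14) still holds. It gives $w_{k1}=0$ for $3\le k\le n-1$, and $c_{n1}=-w_{n1}$. By symmetry, $w_{ni}=0$ for $2\le i\le n-2$.

*Step 3: the other precedence coefficients.* For $2\le i<k\le n-1$, apply Claim A.1 with $X=\{1,i,n\}$ and $Y=\{k\}$. Let $p$ and $r$ be the elements of $A$ just before and just after $i$. Two shuffles differ only by containing $p,i,k,r$ and $p,k,i,r$. By Step 1, $w_{ki}=0$.

After shifting row $0$ and column $0$, we have therefore reached
$$g=\kappa+\lambda_1e_1+\lambda_2e_2+\lambda_3e_3+\sum_{j\in I}(\gamma_jx_{0j}+\gamma'_jx_{j0}),\qquad\gamma_1=\gamma'_n=0.$$
In particular, $g=g(C)=\kappa$ on $N(C)$.

*Step 4: arcs at the depot.* For $2\le j\le n-t$, let $C_j$ be obtained from $C$ by moving $j$ to the first position. Load $1,\dots,j-1$ in the first $s-1$ stacks, $j$ in the last stack, and the other items in the remaining places. This shows that $C_j\in N(C)$.

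The forms (7) vanish on $C_j$, so $\gamma_j=0$ for $j\le\min\{n-t,n-1\}$. By symmetry, $\gamma'_i=0$ for $i\ge\max\{t+1,2\}$. If $t=0$, the circuit $C_n$ gives $\gamma_n+\gamma'_{n-1}=0$. Hence $\gamma_n=0$, and symmetrically $\gamma'_1=0$. So $g$ is a combination of (6) and (7), which settles the case $s=2$.

*Step 5: three or more stacks.* Let $s\ge3$. By Step 4, $\lambda_1e_1+\lambda_2e_2+\lambda_3e_3$ vanishes on $N(C)$. Loading $1,2,3$ in different stacks shows that $0,3,2,1,4,\dots,n,0$ belongs to $N(C)$. On this circuit $(e_1,e_2,e_3)=(1,0,0)$, so $\lambda_1=0$. By symmetry, $\lambda_2=0$.

Finally, load $1,2,n$ in different stacks. List the stack of $n$, then the stack of $2$, then the other stacks, each in increasing order. The resulting circuit lies in $N(C)$ and has $e_3=1$. Thus $\lambda_3=0$. □

**Proof of Proposition 4.2.** By (5), $n\ge14$. The vehicle is not narrow, since narrow vehicles have $t=0$. Let $J=\{2,\dots,n\}$ and $M=\{6,\dots,n\}$. Call the four arcs of $\{2,3\}\times\{4,5\}$ *special*.

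In any circuit, the path from $1$ to $0$ must leave $\{1,2,3\}$, and it then enters $M$ or $\{0,4,5\}$. So (12) is valid. Its face $G$ contains every circuit $0,U,1,W,0$ such that

- $U$ has no special arc, and
- $W$ consists of some items of $\{2,3\}$, then at most one item of $M$, then some items of $\{4,5\}$, each part being possibly empty.

A decreasing sequence has no special arc. Hence every such $W$ occurs in $G$. For the same reason, a sequence in $J$ that has no special arc and ends in $M$ occurs at the start of some $U$ with $W$ empty. If it starts in $M$ instead, it occurs at the end of some such $U$.

In a circuit of $G$, at most one item of $M$ follows $1$. So $1$ is among the last six items and $\nu(G)\ge1$. By (9) and Theorem 2.3, it remains to prove that $G$ has codimension two.

Both $x_{01}$ and the slack of (12) vanish on $G$. They are linearly independent, because $x_{01}\ne0$ and a circuit whose second item is $1$ has $x_{01}=0$ and positive slack. Thus $\operatorname{codim}G\ge2$. For the reverse inequality, we show that the forms constant on $G$ lie in a space of dimension at most three. Let $g$ be such a form.

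We first use the circuits with $W$ empty. Placing two blocks between items of $M$ shows that (4) holds for all distinct $i,j\in J$ and $i',j'\in M$ such that $(i,j)$ is not special. For distinct $j,j'\in M$, the difference $c_{ij}-c_{ij'}$ is therefore independent of $i\in J\setminus\{j,j'\}$. These differences add up to zero around every triple of $M$, so they can be written as $\theta_j-\theta_{j'}$.

Shifting the columns of $M$ and the rows of $J$, we obtain $c_{ij}=0$ for $i\in J$ and $j\in M$. By (4) again, shifting columns $2,\dots,5$ makes $c$ vanish on all nonspecial arcs within $J$.

Let $m,m',m''$ denote distinct items of $M$, different from $i$ and $k$. Comparing $m,i,k,m'$ with $m,k,i,m'$ gives $w_{ik}=w_{ki}$ for $i\in J$ and $k\in M$. Comparing $m,i,m',k,m''$ with $m,k,m',i,m''$ extends this to all $i,k\in J$. After shifts, the only nonzero precedence coefficients are among the $w_{1u}$.

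Swapping the first two items of $U=i,m,m',\dots$ shows that $c_{0i}$ is constant on $J$. Swapping the last two items of $U=\dots,m',m,i$ shows the same for $c_{i1}$. Shift row $0$ and column $1$ to make both constants zero. Then shift row $1$ and column $0$ so that $c_{12}=c_{10}=0$. The value of $g$ on $G$ is now its constant term $\kappa$.

Taking $W=u$ gives
$$w_{1u}=-c_{1u}-c_{u0}\qquad(u\in J).\tag{15}$$
Taking $W=u,u'$ and using (15) gives
$$c_{uu'}=c_{u0}+c_{1u'}.\tag{16}$$
Equation (16) holds for the special arcs. It also holds, with left-hand side zero, for $(2,3)$, $(3,2)$, $(4,5)$, $(5,4)$ and the arcs of $\{2,3\}\times M$ and $M\times\{4,5\}$.

Let $m\in M$. The arcs $(3,2)$, $(3,m)$, $(2,m)$, $(2,3)$ give successively
$$c_{30}=c_{1m}=c_{20}=c_{13}=0.$$
With $\mu=c_{14}$, the arcs $(m,4)$, $(m,5)$, $(4,5)$, $(5,4)$ give
$$c_{15}=\mu,\qquad c_{m0}=c_{40}=c_{50}=-\mu.$$
By (16), every special arc has coefficient $\mu$, and (15) determines the $w_{1u}$. So $g$ depends linearly on the three parameters $\kappa$, $c_{01}$ and $\mu$. Hence $\operatorname{codim}G=2$. □
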